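# A Short Analysis of Large Scale K-Median Clustering on Stable Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Voevodski (2021) that a parallel sampling algorithm gives an expected 6-approximation for perturbation-stable k-median instances. We prove the full theorem, for the same algorithm, from one inequality between distances. The proof compares the output with a single solution built from one sampled point per cluster, and it never examines how the Voronoi cells of the sample meet the optimal clusters. In a separate section we derive the same inequality from 3-perturbation stability alone, which shows that the theorem's center-density assumption is unnecessary.

## 1 Introduction

When a data set is too large to cluster on one machine, a natural plan is to cluster a small sample and to use the remaining points only to weight it. Voevodski (2021) follows this plan for the k-median objective. That algorithm draws a uniform sample, sends every data point to its nearest sampled point in parallel, builds a linkage tree on the sample, and cuts the tree into k pieces by dynamic programming. It is proved to work when the optimal clustering is stable under perturbations of the distances, has large clusters, and has many points near each center.

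Our goal is a proof of this guarantee with as few parts as possible. The dynamic program minimizes an upper bound on the true cost, so we only need to exhibit one feasible solution for which this bound is small.

### 1.1 Our Results

Theorem 3.1 below is Theorem 3.2 of Voevodski (2021), with the same assumptions, approximation ratio, sample size and running times.

The original proof uses two imported propositions and four lemmas. It lifts the tree on the sample to a second tree on the whole data set, and proves that both trees are consistent with the optimal clustering. This requires showing that no Voronoi cell crosses a cluster boundary. It then compares estimated and true costs at every node and for every candidate center.

We use one proposition and one lemma, each proved here in a few lines. We choose one *representative* sampled point per optimal cluster, and observe that every sampled point is nearest to its own representative. With this observation, one chain of inequalities bounds the contribution of a data point, whichever Voronoi cell it lies in. The second tree, the notion of consistency, the argument about cell boundaries and the node-by-node comparison all disappear. Our representatives also remain uniformly distributed after conditioning on the success of the sample, a conditioning that the original proof leaves implicit.

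Section 4 is not needed for this proof. It shows that center density can be dropped, and that the requirement $\alpha\ge 3+2\gamma$ can be weakened to $\alpha\ge3$.

### 1.2 Related Work

The closest work is Voevodski (2021). We keep its outline, in which separation gives a good tree and a good tree gives low cost. Lemma 3.2 rederives the estimate in its Lemma 3.3, and our comparison of merges is the one in its Lemma 3.4. The factors 2 and 3 come from the same triangle inequalities as in its Lemmas 3.5 and 3.6. A journal version (Voevodski, 2024) also treats k-medoids and k-means. We have not seen its proofs, so our comparisons refer to the conference version. We know of no other analysis of this algorithm.

Perturbation stability was introduced by Bilu and Linial (2010). Awasthi et al. (2012) applied it to center-based clustering, and Proposition 2.3 and its proof are theirs. They find the optimum for $\alpha\ge 3$ by pruning a linkage tree, following Balcan et al. (2008). The threshold was lowered to $1+\sqrt2$ by Balcan and Liang (2012) and to 2 by Angelidakis et al. (2017). These exact algorithms build a tree on the entire data set. Minimax linkage is studied by Bien and Tibshirani (2011).

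Routing a point through an intermediate center, and then on to the nearest center of a comparison solution, is a standard device in streaming clustering (Guha et al., 2000). Section 4 perturbs the distances so that an approximate center becomes optimal. That idea appears in Balcan et al. (2016) for k-center, and in Cohen-Addad and Schwiegelshohn (2017) and Balcan and White (2017) for local search.

## 2 Preliminaries

Let $(X,d)$ be a metric space with $n$ points. The k-median problem asks for a partition of $X$ into $k$ clusters, each containing a center, that minimizes the total distance from the points to their centers. Fix optimal clusters $C_1,\dots,C_k$ with centers $c_1,\dots,c_k$. For $u\in C_i$ write $\rho(u)=d(u,c_i)$, so that $OPT=\sum_{u\in X}\rho(u)$. Let $r_i=\max_{u\in C_i}\rho(u)$.

**Definition 2.1.** *A function $d'$ on $X\times X$, not necessarily a metric, is an $\alpha$-perturbation if $d\le d'\le\alpha d$. The instance satisfies $\alpha$-perturbation stability if $C_1,\dots,C_k$ is the unique optimal partition under every $\alpha$-perturbation.*

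**Definition 2.2.** *For $0<\gamma<1$, the core of $C_i$ is the ball $K_i=\{s\in X: d(s,c_i)\le\gamma r_i\}$. The instance satisfies $\gamma$-center density if $|K_i|\ge\eta|C_i|$ for all $i$, where $\eta>0$ is a constant.*

**Proposition 2.3** (Awasthi et al., 2012). *Under $\alpha$-perturbation stability, $\alpha\rho(u)<d(u,c_j)$ for all $u\in C_i$ and $j\ne i$.*

*Proof.* Multiply the distances inside $C_i$ by $\alpha$. The optimal partition is unchanged, and each center is still a best center for its cluster. The point $u$ must strictly prefer $c_i$ to $c_j$ under the new distances, since otherwise moving it to $C_j$ would give a second optimal partition. □

## 3 Large Scale K-Median Clustering

We first recall the algorithm of Voevodski (2021), and then analyze it.

### 3.1 Algorithm Description

The *minimax radius* of a set $A$ is $\min_{p\in A}\max_{u\in A}d(p,u)$.

**Algorithm 1**

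1. Sample $t$ points of $X$ uniformly, with or without replacement. Call them *seeds*, and let $S$ be the set of seeds. Report failure if $|S|<k$.
2. For each $y\in X$ find a nearest seed $\sigma(y)$. For each seed $s$, record the size $a(s)$ of its Voronoi cell $\sigma^{-1}(s)$, and the total distance $b(s)$ from the points of this cell to $s$.
3. Start with the seeds as singletons. Until one set remains, merge the two current sets whose union has the smallest minimax radius. The sets that occur are the nodes of a binary tree $T$.
4. For each node $N$, from the leaves up, and for $2\le j\le k$, compute
$$F(N,1)=\min_{p\in N}\sum_{s\in N}\big(b(s)+a(s)\,d(s,p)\big),\qquad F(N,j)=\min_{0<l<j}\big(F(N',l)+F(N'',j-l)\big).$$
Here $N'$ and $N''$ are the children of $N$, and $F(N,j)=\infty$ at a leaf.
5. Output the $k$ centers that attain $F(S,k)$.

The recurrence ranges over all partitions of $S$ into $k$ nodes of $T$, with one center in each node. Write $p(s)$ for the center of the node that contains $s$. Then $F(S,k)$ is the minimum, over these choices, of

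$$\sum_{y\in X}\Big(d\big(y,\sigma(y)\big)+d\big(\sigma(y),p(\sigma(y))\big)\Big).\tag{1}$$

Each term is the length of a path from $y$ to a center. Hence the objective value $ALG$ of the output is at most $F(S,k)$.

### 3.2 Performance Analysis

**Theorem 3.1.** *Assume $\alpha$-perturbation stability and $\gamma$-center density with $\alpha\ge3+2\gamma$. Assume also that $|C_i|\ge\beta n/k$ for all $i$, where $\beta>0$ is a constant. Given $0<\delta<1$, run Algorithm 1 with*
$$t=\Big\lceil\frac{k}{\eta\beta}\ln\frac k\delta\Big\rceil=O\Big(k\log\frac k\delta\Big).$$
*There is an event $E$ of probability at least $1-\delta$ such that $\mathbb E[ALG\mid E]\le6\cdot OPT$. The running time is $O(nt+t^3)$ on one machine, and $O(nt/m+t^3)$ on $m$ machines.*

The proof rests on the following inequality. It says that a core point is closer to every point of its cluster than the cluster is to the rest of the data.

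**Lemma 3.2.** *Under the assumptions of Theorem 3.1,*
$$d(z,s)<d(x,y)\qquad\text{for all } s\in K_i,\ \ x,z\in C_i,\ \ y\notin C_i.\tag{2}$$

*Proof.* Let $y\in C_j$ and $g=d(x,y)$. Proposition 2.3 and the triangle inequality give $3\rho(x)<g+\rho(y)$ and $3\rho(y)<g+\rho(x)$. Adding these gives $\rho(x)+\rho(y)<g$. For a point of $C_i$ farthest from $c_i$, the proposition gives $\alpha r_i<r_i+d(c_i,c_j)$. Therefore
$$(\alpha-1)r_i<d(c_i,c_j)\le\rho(x)+g+\rho(y)<2g,\tag{3}$$
and so $d(z,s)\le(1+\gamma)r_i\le(\alpha-1)r_i/2<g$. □

In particular $K_i\subseteq C_i$, since otherwise we could take $x=z$ and $y=s$ in (2).

*Proof of Theorem 3.1.* Let $E$ be the event that every core contains a seed. It fails with probability at most $k(1-\eta\beta/k)^t\le\delta$. Condition on $E$, and for the analysis choose a uniformly random representative $s_i\in S\cap K_i$ for each $i$. Permuting the points of $K_i$ preserves both $E$ and the distribution of $S$, so $s_i$ is uniform on $K_i$. Since $K_i$ consists of the points of $C_i$ nearest to $c_i$,
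$$|C_i|\cdot\mathbb E[\rho(s_i)\mid E]\le\sum_{u\in C_i}\rho(u).\tag{4}$$

Each set $S_i=S\cap C_i$ is a node of $T$. To see this, let $R=\max_{z\in C_i}d(z,s_i)$. By (2), a set that meets both $C_i$ and its complement has minimax radius greater than $R$, whichever side its center is on. While $S_i$ is a union of two or more current sets, merging the one that contains $s_i$ with another of them would give radius at most $R$. So step 3 does not join any part of $S_i$ to an outside seed until $S_i$ is a single set.

We may therefore bound $ALG$ by evaluating (1) at the nodes $S_1,\dots,S_k$ with centers $s_1,\dots,s_k$. By (2) with $x=z$, every seed is then assigned to its nearest representative. Thus the term of a point $y\in C_i$ is at most
$$d(y,\sigma(y))+d(\sigma(y),s_i)\ \le\ 2d(y,\sigma(y))+d(y,s_i)\ \le\ 3d(y,s_i)\ \le\ 3\rho(y)+3\rho(s_i).$$
Summing over $y$ and applying (4) gives $\mathbb E[ALG\mid E]\le6\cdot OPT$.

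It remains to count operations. Step 2 takes $O(nt)$ time, or $O(nt/m)$ when the points are divided evenly among $m$ machines. (As in the original theorem, distributing the seeds and pooling the machines' subtotals is not charged.) In step 3, store $\max_{u\in A}d(s,u)$ for every seed $s$ and current set $A$. The next merge is found in $O(t^2)$ time by trying each seed as the center of its own set joined with each other set, and the table is updated in $O(t)$ time. Step 4 takes $O(t^2+k^2)$ time per node, where $k\le t$. There are fewer than $t$ merges and fewer than $2t$ nodes, so these two steps take $O(t^3)$ time. □

## 4 Removing Center Density

The proof of Theorem 3.1 used only three facts about $K_i$: it consists of the points of $C_i$ nearest to $c_i$, it has at least $\eta|C_i|$ points, and it satisfies (2). Stability alone supplies such a set.

**Theorem 4.1.** *Assume 3-perturbation stability and $|C_i|\ge\beta n/k$ for all $i$. Then the conclusions of Theorem 3.1 hold with $\eta=1/12$.*

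*Proof.* Let $n_i=|C_i|$, and redefine $K_i$ as the $\lceil n_i/12\rceil$ points of $C_i$ nearest to $c_i$, with ties broken arbitrarily. We claim that
$$3d(z,s)<d(z,c_j)\qquad\text{for all } s\in K_i,\ z\in C_i,\ j\ne i.\tag{5}$$
This suffices. The derivation of (3) needs only $\alpha\ge3$, and for $x\in C_i$ and $y\in C_j$ it gives $d(z,c_j)\le r_i+d(c_i,c_j)<3d(x,y)$. Together with (5), this is (2).

Inequality (5) is trivial if $s=z$, and it is Proposition 2.3 if $s=c_i$. In the remaining case $|K_i|\ge2$, so $n_i>12$. Define $d'$ by tripling all distances inside $C_i$, except those of the pairs $\{s,u\}$ with $u\ne z$. We show that $s$ is a best center of $C_i$ under $d'$.

Take $w\in C_i\setminus\{s\}$, and compare $\sum_{u\in C_i}d'(u,s)$ with $\sum_{u\in C_i}d'(u,w)$. The pair $\{s,w\}$ occurs once in each sum, so for this comparison we may count it as $3d(s,w)$ in both. The sum for $w$ is then at least $3\sum_{u\in C_i}\rho(u)$, by the optimality of $c_i$. The sum for $s$ has two kinds of terms:

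- A point $u\notin\{z,w\}$ with $\rho(u)\ge\rho(s)$ contributes $d(u,s)\le\rho(u)+\rho(s)\le3\rho(u)-\rho(s)$.
- Any other point contributes at most $3d(u,s)\le3\rho(u)+3\rho(s)$.

At most $n_i/12+2\le n_i/4$ points are of the second kind. The sum for $s$ is therefore at most $3\sum_{u\in C_i}\rho(u)$, as required.

Under $d'$ the optimal partition is unchanged, $s$ is a best center of $C_i$, and $c_j$ is still a best center of $C_j$. As in Proposition 2.3, uniqueness forces $d'(z,s)<d'(z,c_j)$, which is (5). □

## 5 Discussion

Stability enters the analysis of Algorithm 1 only through inequality (2). This inequality makes each sampled cluster a node of the tree, and makes each seed nearest to its own representative. Center density gives the quickest derivation of (2), and one further perturbation derives it without that assumption.

Voevodski (2021) asks whether the structural assumptions can be relaxed for a parallel algorithm. Theorem 4.1 removes one of them and reaches $\alpha=3$. Our argument does not extend below this value, and we leave the range $2\le\alpha<3$ open.
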